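# HOW MANY PRIORS DOES IT TAKE TO BEAT ONE? A SQUARE-ROOT LAW FOR ENSEMBLE POSTERIOR MEAN SCREENING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Combined posterior mean screening (CPMS) scores each predictor by its largest absolute posterior mean under $K$ normal priors. We determine how large $K$ must be for such an ensemble to screen weaker signals, in the minimax sense, than a single prior can. We assume an independent Gaussian design with $p\gg n$, Gaussian errors, a population $R^2$ bounded away from one, and at most $s$ nonzero coefficients of size $O(s^{-1/2})$, where $\log^4p\ll s\ll(n/\log p)^{1/3}$. If $\log K=o(\sqrt s/\log p)$, no ensemble improves the sharp signal boundary of one prior, even with an oracle threshold. If the threshold does not depend on the response, no ensemble of any size improves it. Conversely, we construct randomized, design-dependent priors with $\log K=O(\sqrt s\log^3p)$ for which CPMS, with a data-driven threshold, attains the information-theoretic boundary. When $\log p=s^{o(1)}$, the critical number of priors is therefore $\exp(s^{1/2+o(1)})$. The lower bounds rest on a dimension-free comparison inequality for convex sets.

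*Key words and phrases:* Ensemble learning, log-concavity, minimax lower bound, posterior mean screening, screening consistency.

## 1. Introduction

Many screening methods for ultrahigh-dimensional regression rank the predictors by a linear function of the response. Examples are sure independence screening (Fan and Lv (2008)) and the high-dimensional ordinary least squares projection (Wang and Leng (2016)). Wang, Leng and Dunson (2015) characterized the consistency of linear screeners by a diagonal dominance condition. He and Kang (2022) introduced posterior mean screening (PMS), in which a normal prior determines the statistic. They also proposed CPMS, which takes the coordinatewise maximum over $K$ priors. Their Theorem 4 states that, for finite $K$, CPMS is screening consistent when every member satisfies their conditions for a single prior. It does not say whether an ensemble can succeed where every single prior fails.

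There is room for such a gain. A marginal statistic treats the other active predictors as noise, which multiplies the required sample size by $1/(1-R^2)$. This factor appears in Fletcher, Rangan and Goyal (2009). Roy, Tewari and Zhu (2022) proved that, for $s=O(\log p)$ and heterogeneous signals, marginal screening fails at signal levels where two-stage methods succeed, whatever its threshold. The boundary for unrestricted procedures has been studied by Genovese et al. (2012), Butucea et al. (2018), and Ndaoud and Tsybakov (2020). These results concern linear statistics, particular algorithms, or all procedures. Ensembles lie in between: a maximum of many affine functions can approximate any convex function, and a ranking compares differences of such functions. We know of no earlier lower bound for ensembles of growing size.

In this work, we locate the ensemble size at which the gain appears, under the Gaussian model and the sparsity conditions of Section 2. With $\log K=o(\sqrt s/\log p)$, no part of the factor $1/(1-R^2)$ can be removed. With $\log K=O(\sqrt s\log^3p)$, all of it can. The gain also requires a threshold that depends on the response; otherwise, even infinitely many priors do no better than one.

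As an example, take $p=n^2$, $s=\lfloor n^{1/4}\rfloor$, and $R^2\le0.9$, and let the weakest signal be twice the information-theoretic limit. One step of soft thresholding and bias correction screens consistently. CPMS can do so too, but the number of priors it needs is $\exp(n^{1/8+o(1)})$.

The square root has a precedent in convex geometry. Building on Nazarov (2003), De, Nadimpalli and Servedio (2023) showed that $\exp\{\Theta(\sqrt n)\}$ halfspaces are necessary and sufficient to approximate the Euclidean ball of Gaussian measure $1/2$ to small constant error. Their result suggested our exponent. Our problem needs different arguments, because a ranking event is not convex and the interference from a sparse signal is not Gaussian. One active predictor can exceed the noise in its own direction, which also rules out a direct use of central limit theorems for polytopes (Chernozhukov, Chetverikov and Kato (2017)).

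Section 2 gives the model and two benchmarks. Section 3 presents the lower bounds, and Section 4 gives the construction. Section 5 treats prior selection, and Section 6 discusses limitations. The proofs are in the Supplementary Material that follows.

## 2. Ensembles of Posterior Mean Screening Statistics

### 2.1. Notation and model specification

We write $\|\cdot\|$ for the Euclidean or operator norm, $I(\cdot)$ for an indicator, $\mathbf e_j$ for the $j$th unit vector, and $x_+=\max(x,0)$. Limits are taken as $n\to\infty$. The model is

$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,$$

where $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_p)\in\mathbb R^{n\times p}$ and $\boldsymbol\epsilon\in\mathbb R^n$ have mutually independent $\mathrm N(0,1)$ entries. The active set is $\mathcal M_0=\{j:\beta_j\ne0\}$.

Given statistics $T_1,\ldots,T_p$ and a threshold $\alpha$, let $\widehat{\mathcal M}_\alpha=\{j:T_j>\alpha\}$. For an integer $d\ge1$, define

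$$\mathcal E(\alpha)=\{\mathcal M_0\subseteq\widehat{\mathcal M}_\alpha,\ |\widehat{\mathcal M}_\alpha\setminus\mathcal M_0|<d\},\qquad \mathcal E^*=\bigcup_{\alpha\in\mathbb R}\mathcal E(\alpha).$$

The case $d=1$ is the exact separation studied by He and Kang (2022), and larger $d$ corresponds to sure screening. On $\mathcal E^*$, an oracle who knows $\boldsymbol\beta$ can find a successful threshold.

Fix constants $r,\kappa>0$ and $B\ge\sqrt{3\kappa}$, and put

$$\Delta=\sqrt{2\log(p/d)}+\sqrt{2\log s},\qquad \tau=r\Delta/\sqrt n.$$

The parameter space is

$$\Theta_r=\left\{\boldsymbol\beta:\ |\mathcal M_0|\le s,\ \ \|\boldsymbol\beta\|^2\le\kappa,\ \ \tau\le|\beta_j|\le B/\sqrt s\ \text{ for }j\in\mathcal M_0\right\}.$$

Thus $r$ measures the weakest signal, and the population $R^2$ is at most $\kappa/(1+\kappa)$. Procedures may use $s,d,r,\kappa,B$, and an independent random seed. The probability $P_{\boldsymbol\beta}$ is over the design, the errors, and the seed.

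### 2.2. CPMS statistics

For a prior mean $\boldsymbol\mu$, a positive-definite matrix $\boldsymbol\Lambda$, and $\theta>0$, the PMS statistic is

$$\widehat{\boldsymbol\beta}^{\rm PMS}=\boldsymbol\mu+\boldsymbol\Lambda\mathbf X^{\rm T}(\mathbf X\boldsymbol\Lambda\mathbf X^{\rm T}+\theta\mathbf I_n)^{-1}(\mathbf Y-\mathbf X\boldsymbol\mu).\tag{2.1}$$

With $K$ priors, the CPMS statistic is $\hat\beta_j^{\rm CPMS}=\max_{k\le K}|\hat\beta_j^{(k)}|$.

Our lower bounds cover a larger class. A *$K$-ensemble* is any family

$$T_j(\mathbf Y)=\max_{k\le2K}(\mathbf a_{jk}^{\rm T}\mathbf Y+c_{jk}),\qquad j=1,\ldots,p,$$

whose coefficients are measurable functions of $\mathbf X$ and the seed. This includes CPMS with any $K$ design-dependent priors. It also includes ensembles of the selection and group statistics of He and Kang (2022), whose estimated prior means are linear in $\mathbf Y$.

### 2.3. Conditions and benchmarks

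We use the following conditions.

*A*1. $p/n\to\infty$ and $p/d\to\infty$.

*A*2. $\log^4p=o(s)$.

*A*3. $s^3\log p=o(n)$.

They allow ultrahigh dimensions, such as $s\asymp n^{1/4}$ with $\log p\asymp n^{1/20}$. Under Condition A3, $\tau$ is much smaller than $s^{-1/2}$, so the active set may contain both weak and strong signals.

**Proposition 1.** *Assume Conditions A1–A3.*

*(i) If $r>\sqrt{1+\kappa}$, then PMS with $\boldsymbol\mu=\mathbf 0$, $\boldsymbol\Lambda=\mathbf I_p$, $\theta=p^2$, and a suitable nonrandom $\alpha$ satisfies $\inf_{\Theta_r}P_{\boldsymbol\beta}\{\mathcal E(\alpha)\}\to1$.*

*(ii) If $r<1$, then all measurable statistics satisfy $\inf_{\Theta_r}P_{\boldsymbol\beta}(\mathcal E^*)\to0$.*

Proposition 1 adapts the known benchmarks cited in Section 1 to $\Theta_r$, and we claim no novelty for it. Our results concern the interval $1<r<\sqrt{1+\kappa}$. Its endpoints differ by the factor $1+\kappa$ in sample size. This factor is 2 and 10 for the values $R^2=0.5$ and $0.9$ used in the simulations of He and Kang (2022).

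## 3. Limits of Ensemble Learning

### 3.1. Arbitrary thresholds

**Theorem 1** (Lower Bound on the Number of Priors)**.** *Assume Conditions A1–A3 and $r<\sqrt{1+\kappa}$. If $\log K=o(\sqrt s/\log p)$, then every sequence of $K$-ensembles satisfies*

$$\inf_{\boldsymbol\beta\in\Theta_r}P_{\boldsymbol\beta}(\mathcal E^*)\to0.$$

These ensembles therefore have the same boundary as one uninformative prior, including the constant. Because the failure is in the ranking, it cannot be repaired by random decoupling, cross-validation, or any other choice of threshold.

### 3.2. Thresholds that do not depend on the response

The consistency theorems of He and Kang (2022) use a deterministic threshold. For guarantees of that form, the restriction on $K$ can be dropped.

**Theorem 2** (No Gain with a Fixed Threshold)**.** *Assume Conditions A1–A3 and $r<\sqrt{1+\kappa}$. Suppose that each $T_j$ is convex in $\mathbf Y$ given $\mathbf X$ and the seed, and that $\alpha$ depends only on $\mathbf X$ and the seed. Then*

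$$\inf_{\boldsymbol\beta\in\Theta_r}P_{\boldsymbol\beta}\{\mathcal E(\alpha)\}\to0.$$

Theorem 2 covers the supremum over any family of normal priors. It also allows a separate threshold for each predictor, since constants can be absorbed into $T_j$.

### 3.3. A comparison inequality

Both theorems follow from one inequality. Fix $\omega\ge0$ and $\mathbf v_1,\ldots,\mathbf v_N\in\mathbb R^n$. For $\ell\ge1$ and $\mathbf z\in[-1/2,1/2]^N$, let $\Pi$ be a Poisson process on $\{1,\ldots,N\}\times[-1,1]$ with intensity

$$\frac\omega2(\ell+z_k\xi)\,d\xi\quad\text{at site }k.\tag{3.1}$$

We call $\xi$ the mark of the point $(k,\xi)$. With $\mathbf Z\sim\mathrm N(\mathbf 0,\mathbf I_n)$ independent of $\Pi$, let $Q_{\ell,\mathbf z}$ be the law of the centered vector

$$\mathbf U=\sum_{(k,\xi)\in\Pi}\xi\mathbf v_k-\frac\omega3\sum_{k=1}^Nz_k\mathbf v_k+\mathbf Z.$$

**Proposition 2.** *Suppose that $\|\omega\sum_k\mathbf v_k\mathbf v_k^{\rm T}\|\le c_0$, that $\|\mathbf z'-\mathbf z\|_\infty\le\ell'-\ell$, and that $(34c_0+64)(\ell'-\ell)\le\delta<1$. Then every convex Borel set $\mathcal C\subseteq\mathbb R^n$ satisfies*

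$$Q_{\ell',\mathbf z'}(\mathcal C)\le Q_{\ell,\mathbf z}(\mathcal C)^{1-\delta}.$$

The bound involves neither the dimension nor the lengths of the individual jumps. It remains informative for exponentially small probabilities, so it can be summed over the cells of a large partition.

In our application, $\Pi$ describes the strong coefficients. Moving a weak signal from one predictor to another changes the mean of $\mathbf Y$. This change can be offset by shifting the errors and biasing the signs of the strong coefficients by $O(\log p/\sqrt s)$. By Proposition 2, a partition into $K$ convex cells cannot detect what remains when $\log K=o(\sqrt s/\log p)$.

## 4. An Ensemble That Attains the Optimal Boundary

**Theorem 3** (Screening Consistency at the Information Limit)**.** *Assume Conditions A1–A3 and $r>1$. For large $n$, there are $K$ normal priors, depending only on $\mathbf X$ and the seed, with*

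$$\log K\le6\sqrt s\log^3p,$$

*and a data-driven threshold $\hat\alpha$, such that CPMS satisfies $\inf_{\boldsymbol\beta\in\Theta_r}P_{\boldsymbol\beta}\{\mathcal E(\hat\alpha)\}\to1$.*

This ensemble is far too small to contain one prior for each possible support, and each of its affine pieces involves only $O(\sqrt s\log^2p)$ marginal correlations. Random intercepts make the maximum of these pieces reproduce a sum over all active predictors. That sum supplies the bias correction for predictor $j$, plus a large term common to all $j$, which the threshold removes. By Theorem 2, the dependence of the threshold on $\mathbf Y$ is unavoidable when $r<\sqrt{1+\kappa}$.

Theorems 1 and 3 immediately give the following.

**Corollary 1.** *Assume Conditions A1–A3, $\log p=s^{o(1)}$, and $1<r<\sqrt{1+\kappa}$. Then $\exp(s^{1/2+o(1)})$ priors are necessary and sufficient for CPMS with a data-driven threshold to succeed with probability tending to one uniformly over $\Theta_r$.*

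## 5. Incorporating Prior Selection

Suppose that a prior-selected set $\mathcal S$ is known to contain $\mathcal M_0$, and that Conditions A1–A3 hold with $|\mathcal S|$ in place of $p$. All of the above results then hold with $p$ replaced by $|\mathcal S|$, including in $\Delta$. For the lower bounds, treat the columns outside $\mathcal S$ as part of the seed. For the upper bounds, discard them.

This setting falls within the case $|\mathcal S|>n$, for which He and Kang (2022) left the general theory open. Even an error-free selection of this size helps a small ensemble only by replacing $\log(p/d)$ with $\log(|\mathcal S|/d)$. The factor $1+\kappa$ remains.

## 6. Discussion

We have found the exponent of the ensemble size at which CPMS overtakes PMS under Conditions A1–A3. The construction in Theorem 3 shows that the exponent is sharp and is not meant for computation. In this setting, one explicit bias-correction step achieves what no ensemble of polynomial size in $p$ can.

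Several questions remain. The two bounds on $\log K$ differ by a factor of order $\log^4p$. Our lower bound uses Condition A3 to keep uniformly distributed coefficients above $\tau$, and we do not know whether the exponent $1/2$ persists for denser signals. Theorems 1 and 2 remain true without the constraint $|\beta_j|\le B/\sqrt s$, but our proof of Theorem 3 needs it. We have not treated correlated designs. Finally, the results are minimax over $\Theta_r$, so they do not limit the benefit of prior knowledge about the values of the strong coefficients.

## Supplementary Material

### S1. Proof of Proposition 2

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa (1973)). The Kullback–Leibler divergence of a joint law from a product law is at least the sum of the marginal divergences (see Boucheron, Lugosi and Massart (2013, Chap. 4)).

We may assume that $\ell'>\ell$ and that $\mathcal C$ has nonempty interior, since the claim is otherwise trivial. Put $\dot{\mathbf z}=(\mathbf z'-\mathbf z)/(\ell'-\ell)$, so that $\|\dot{\mathbf z}\|_\infty\le1$. For $0\le t\le\ell'-\ell$, let $\mathbf U_t$ have parameters $(\ell+t,\mathbf z+t\dot{\mathbf z})$, and set $u(t)=P(\mathbf U_t\in\mathcal C)$.

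*Step 1: the derivative.* Fix $t$. The site counts $\mathbf N=(N_k)$ are independent Poisson variables with mean $\omega(\ell+t)$. Given $\mathbf N$, the marks are independent, and those at site $k$ have an affine density $\phi_k\ge1/4$ on $[-1,1]$. Hence

$$F(\mathbf y)=P(\mathbf y+\mathbf U_t\in\mathcal C\mid\mathbf N)$$

is positive, smooth, and log-concave. Write $F_0=F(\mathbf 0)$ and $h_{k,\mathbf N}(\xi)=F(\xi\mathbf v_k)$.

Increasing $t$ adds an independent compensated compound Poisson process with intensities $\omega(1+\dot z_k\xi)/2\ge0$. Apply its generator to $\mathbf y\mapsto P(\mathbf y+\mathbf Z\in\mathcal C)$, which has bounded derivatives, and condition on $\mathbf N$. This gives

$$u'(t)=\omega\sum_k\mathrm E J_k,\qquad J_k=\frac12\int_{-1}^1(1+\dot z_k\xi)\{h(\xi)-h(0)-\xi h'(0)\}\,d\xi,$$

where $h=h_{k,\mathbf N}$.

*Step 2: a one-dimensional bound.* Put $a=h'(0)/h(0)$, $\bar h=\int h\phi_k$, and $\mathrm{Ent}(h)=\int h\log(h/\bar h)\phi_k\ge0$. We claim that

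$$J_k\le17h(0)a^2+64\,\mathrm{Ent}(h).\tag{S1}$$

Log-concavity gives $h(\xi)\le h(0)e^{a\xi}$. If $|a|\le1$, then $e^{a\xi}-1-a\xi\le a^2$, so $J_k\le h(0)a^2$.

Now let $|a|>1$. Since $(1+\dot z_k\xi)/2\le1\le4\phi_k$, we have $J_k\le4\bar h+h(0)a^2$. If $\bar h\le4h(0)$, this proves (S1). Otherwise, $h\le h(0)<\bar h/4$ on the half-interval $\{a\xi\le0\}$, which has $\phi_k$-mass at least $1/4$. The inequality $x\log x-x+1\ge(\sqrt x-1)^2$ then gives

$$\mathrm{Ent}(h)\ge\int\left(\sqrt h-\sqrt{\bar h}\right)^2\phi_k\ge\bar h/16,$$

and (S1) follows again.

*Step 3: the gradient terms.* Let $\bar{\mathbf Z}=\mathrm E(\mathbf Z\mid\mathbf U_t\in\mathcal C,\mathbf N)$. A Gaussian change of measure gives

$$F(\mathbf y)=F_0\,\mathrm E\{\exp(\mathbf y^{\rm T}\mathbf Z-\|\mathbf y\|^2/2)\mid\mathbf U_t\in\mathcal C,\mathbf N\}.$$

Thus $\nabla F(\mathbf 0)=F_0\bar{\mathbf Z}$. By Jensen's inequality, $1\ge F(\bar{\mathbf Z})\ge F_0\exp(\|\bar{\mathbf Z}\|^2/2)$. Therefore

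$$\omega\sum_k\frac{h_{k,\mathbf N}'(0)^2}{h_{k,\mathbf N}(0)}=F_0\,\omega\sum_k(\mathbf v_k^{\rm T}\bar{\mathbf Z})^2\le2c_0F_0\log(1/F_0).$$

*Step 4: the entropy terms.* The Poisson size-bias identity gives

$$\omega(\ell+t)\,\mathrm E\{\mathrm{Ent}(h_{k,\mathbf N})\}=\mathrm E\{N_k\,\mathrm{Ent}(h_{k,\mathbf N-\mathbf e_k})\}.$$

Given $\mathbf N$, the value $h_{k,\mathbf N-\mathbf e_k}(\xi)$ is the probability of $\{\mathbf U_t\in\mathcal C\}$ when one specified mark at site $k$ equals $\xi$. Hence $\mathrm{Ent}(h_{k,\mathbf N-\mathbf e_k})/F_0$ is the divergence from $\phi_k$ of the law of that mark given $\{\mathbf U_t\in\mathcal C\}$. The joint conditional law of all marks has density at most $1/F_0$ with respect to their product law, so its divergence is at most $\log(1/F_0)$. It follows that

$$\sum_kN_k\,\mathrm{Ent}(h_{k,\mathbf N-\mathbf e_k})\le F_0\log(1/F_0).$$

Put $c=34c_0+64$. The four steps, the bound $\ell+t\ge1$, and the concavity of $x\log(1/x)$ give $u'\le c\,u\log(1/u)$. Consequently,

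$$\log\frac1{u(t)}\ge e^{-ct}\log\frac1{u(0)}\ge(1-\delta)\log\frac1{u(0)}.\qquad\square$$

### S2. The least favorable models

Fix an integer $m\ge2$ and $\eta\in(0,1/2]$ such that $\kappa'=(1-2\eta)\kappa$ satisfies $r^2<1+\kappa'$. Constants in S2 and S3 may depend on $m,\eta,r,\kappa$.

*Strong predictors.* Let $N=\lfloor p/2\rfloor$ and $\mathbf X_0=(\mathbf x_1,\ldots,\mathbf x_N)$. Put

$$b=\sqrt{3\kappa/s},\qquad\omega=(1-2\eta)s/N,\qquad\mathbf v_k=b\,\mathbf x_k,$$

$$\boldsymbol\Sigma=\mathbf I_n+\frac\omega3\sum_{k\le N}\mathbf v_k\mathbf v_k^{\rm T}=\mathbf I_n+\frac{\kappa'}N\mathbf X_0\mathbf X_0^{\rm T}.$$

The singular values of $\mathbf X_0$ lie within $2\sqrt n$ of $\sqrt N$ with probability at least $1-2e^{-n/2}$ (Davidson and Szarek (2001)). By Condition A1, $\|\boldsymbol\Sigma-(1+\kappa')\mathbf I_n\|=o_p(1)$.

*Weak predictors.* Take disjoint blocks $\mathcal J_1,\ldots,\mathcal J_m\subset\{N+1,\ldots,p\}$ of size $\lfloor p/(2m)\rfloor$. Independently in each block, draw a uniform subset $\mathcal A_l$ of size $s_0=\lfloor\eta s/m\rfloor$ and a uniform index $j_l\in\mathcal J_l\setminus\mathcal A_l$. Let $\mathcal A=\bigcup_l\mathcal A_l$. Let $\mathcal F$ be generated by these draws, $\mathbf X$, and the seed.

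*Tilts.* Put $t_0=\sqrt{2\log s}/\Delta$. For $i,l\le m$ and $k\le N$, define

$$t_{il}=1-t_0-I(l=i),\qquad\mathbf g_i=\tau\boldsymbol\Sigma^{-1}\sum_lt_{il}\mathbf x_{j_l},\qquad z_{ik}=\mathbf v_k^{\rm T}\mathbf g_i.$$

Given $\mathbf X_0$, the variable $z_{ik}$ is centered normal with variance at most $m\tau^2b^2\|\mathbf x_k\|^2$. This is $O(\log p/s)$ when $\|\mathbf x_k\|^2\le2n$. Hence, for $\rho=C_0\log p/\sqrt s$ with $C_0$ large enough, the event

$$\mathcal G=\left\{\max_{i,k}|z_{ik}|\le\rho/2,\ \ \max_{k\le N}\|\mathbf x_k\|^2\le2n,\ \ \|\boldsymbol\Sigma\|\le2+\kappa\right\}\in\mathcal F$$

has probability tending to one. Condition A2 gives $\rho\Delta^2\to0$. Set $\ell_i=1+i\rho$.

*Models.* For each $i\le m$, we define two laws, both with the distribution on $\mathcal F$ just described.

- Under $P_i^0$, the process $\Pi$ has parameters $(\ell_i,\mathbf 0)$ in (3.1), and $\boldsymbol\epsilon\sim\mathrm N(\mathbf 0,\mathbf I_n)$. They are independent of each other and of $\mathcal F$.
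- Under $P_i$, given $\mathcal F$ and on $\mathcal G$, the process $\Pi$ has parameters $(\ell_i,\mathbf z_i)$ and, independently, $\boldsymbol\epsilon\sim\mathrm N(\mathbf g_i,\mathbf I_n)$. Off $\mathcal G$, the law agrees with $P_i^0$.

Under both laws, $\beta_k$ is $b$ times the sum of the marks at site $k$ for $k\le N$. We set $\beta_j=\tau$ for $j\in\mathcal A\cup\{j_i\}$, and all other coefficients to zero.

Let $\mathbf W=\sum_{k\le N}\beta_k\mathbf x_k+\boldsymbol\epsilon$. Under $P_i$, given $\mathcal F$ and on $\mathcal G$, we have $\mathbf W=\boldsymbol\Sigma\mathbf g_i+\mathbf U$ with $\mathbf U\sim Q_{\ell_i,\mathbf z_i}$. Therefore

$$\mathbf Y=\mathbf y_0+\mathbf U,\qquad\mathbf y_0=\tau\sum_{j\in\mathcal A}\mathbf x_j+(1-t_0)\tau\sum_l\mathbf x_{j_l},\tag{S2}$$

and $\mathbf y_0$ does not depend on $i$.

Under $P_i$, the coefficients and errors depend on the design. The next lemma shows that this dependence is undetectable when the indices $j_l$ are hidden. Let $\mathcal O=(\mathbf X,\boldsymbol\beta,\boldsymbol\epsilon,\text{seed})$.

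**Lemma 1.** *For each $i\le m$:*

*(a) the total variation distance between the laws of $\mathcal O$ under $P_i$ and $P_i^0$ tends to zero;*

*(b) if $\mathcal L$ is a set of at most $d$ indices determined by $\mathcal O$, then $P_i(j_l\in\mathcal L)\to0$ for $l\ne i$;*

*(c) $P_i^0(\boldsymbol\beta\in\Theta_r)\to1$.*

*Proof.* We drop the subscript $i$ from $\mathbf g_i$, $z_{ik}$, and $\ell_i$. Put $\mathbf h=\tau\boldsymbol\Sigma^{-1}\mathbf W$ and $S=\sum_lt_{il}^2$. Define $\widetilde P_i$ in the same way as $P_i^0$, except that the columns $\mathbf x_{j_l}$ are drawn last, independently, from $\mathrm N(t_{il}\mathbf h,\mathbf I_n)$. Then

$$\log\frac{d\widetilde P_i}{dP_i^0}=\mathbf g^{\rm T}\mathbf W-\frac S2\|\mathbf h\|^2.\tag{S3}$$

*Step 1: $P_i$ and $\widetilde P_i$ are close.* Stochastic orders in this step are under $P_i$, and we work on $\mathcal G$. The tilt does not change the total intensity, so

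$$\log\frac{dP_i}{dP_i^0}=\sum_{(k,\xi)\in\Pi}\log\left(1+\frac{z_k\xi}\ell\right)+\mathbf g^{\rm T}\boldsymbol\epsilon-\frac12\|\mathbf g\|^2.$$

The vector $\sum_lt_{il}\mathbf x_{j_l}$ is $\mathrm N(\mathbf 0,S\mathbf I_n)$ and independent of $\boldsymbol\Sigma$. Hence

$$\mathbf g^{\rm T}\boldsymbol\Sigma\mathbf g=S\tau^2\,\mathrm{tr}\,\boldsymbol\Sigma^{-1}+O_p(\tau^2\sqrt n),$$

where the remainder is $o_p(1)$. In particular, $V=(\omega/3)\sum_kz_k^2=\mathbf g^{\rm T}(\boldsymbol\Sigma-\mathbf I_n)\mathbf g=O_p(\Delta^2)$.

Given $\mathcal F$, the sum $S_1=\sum_\Pi z_k\xi$ has mean $V$ and variance $\ell V$. The sum $S_2=\sum_\Pi z_k^2\xi^2$ has mean $\ell V$ and variance at most $\rho^2\ell V$. The sum of logarithms therefore equals

$$S_1/\ell-S_2/(2\ell^2)+O(\rho S_2)=S_1-V/2+O_p(\rho\Delta^2).$$

Since $S_1+\mathbf g^{\rm T}\boldsymbol\epsilon=\mathbf g^{\rm T}\mathbf W$, we obtain

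$$\log\frac{dP_i}{dP_i^0}=\mathbf g^{\rm T}\mathbf W-\frac S2\tau^2\,\mathrm{tr}\,\boldsymbol\Sigma^{-1}+o_p(1).\tag{S4}$$

Next, $\mathbf h=\tau\mathbf g+\tau\boldsymbol\Sigma^{-1}\mathbf U$. Given $\mathcal F$, the covariance of $\mathbf U$ is $\boldsymbol\Sigma_\ell=\mathbf I_n+\ell(\boldsymbol\Sigma-\mathbf I_n)$, which lies between $\boldsymbol\Sigma$ and $\ell\boldsymbol\Sigma$. Thus $\|\boldsymbol\Sigma^{-1}\mathbf U\|^2$ has conditional mean $\mathrm{tr}\,\boldsymbol\Sigma^{-1}+O(\rho n)$. The fourth cumulant tensor of $\mathbf U$ is $(\omega\ell/5)\sum_k\mathbf v_k^{\otimes4}$, so the conditional variance is

$$2\,\mathrm{tr}\{(\boldsymbol\Sigma^{-2}\boldsymbol\Sigma_\ell)^2\}+\frac{\omega\ell}5\sum_k\|\boldsymbol\Sigma^{-1}\mathbf v_k\|^4=O(n^2/s).$$

Also, $\tau\|\mathbf g\|=O_p(\Delta^2/\sqrt n)$. It follows that

$$\|\mathbf h\|^2=\tau^2\,\mathrm{tr}\,\boldsymbol\Sigma^{-1}+O_p(\rho\Delta^2+\Delta^3/\sqrt n)=\tau^2\,\mathrm{tr}\,\boldsymbol\Sigma^{-1}+o_p(1).\tag{S5}$$

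By (S3)–(S5), $d\widetilde P_i/dP_i\to1$ in $P_i$-probability. The total variation distance $\mathrm E_{P_i}(1-d\widetilde P_i/dP_i)_+$ therefore tends to zero, and it suffices to prove (a) and (b) for $\widetilde P_i$.

Equation (S5) also gives $\|\mathbf h\|^2/\Delta^2\to r^2/(1+\kappa')<1$ in probability. Hence, for some $c>0$, we have $\|\mathbf h\|\le(1-2c)\Delta$ with $\widetilde P_i$-probability tending to one.

*Step 2: the shifted columns cannot be found.* We use a truncated second-moment argument, as in Ingster (1997). Condition on $(\mathbf X_0,\Pi,\boldsymbol\epsilon,\boldsymbol\beta,\text{seed})$, which has the same law under $\widetilde P_i$ and $P_i^0$, and suppose that $\|\mathbf h\|\le(1-2c)\Delta$. The blocks are conditionally independent, and $j_l$ is uniform on a known set of $M$ candidates.

- For $l=i$, the candidates are $\mathcal A_i\cup\{j_i\}$. Here $M=s_0+1$, and we put $d'=1$.
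- For $l\ne i$, the candidates are $\mathcal J_l\setminus\mathcal A_l$. Here $M=|\mathcal J_l|-s_0$, and we put $d'=d$.

In both cases $M/d'\to\infty$. By the choice of $t_0$, for large $n$,

$$\zeta:=|t_{il}|\,\|\mathbf h\|\le(1-c)\sqrt{2\log(M/d')}.$$

Let $L_j=\exp(t_{il}\mathbf h^{\rm T}\mathbf x_j-\zeta^2/2)$ and $H=(M/d')^{1-c}$. Under $\widetilde P_i$, we have $\log L_{j_l}\sim\mathrm N(\zeta^2/2,\zeta^2)$. Since $\log H-\zeta^2/2\ge c(1-c)\log(M/d')$, Chebyshev's inequality gives $\widetilde P_i(L_{j_l}>H)\to0$, uniformly in the conditioning variables.

The likelihood ratio for the columns of block $l$ is $M^{-1}\sum_jL_j$, where the sum is over the candidates. Under $P_i^0$, its lower bound $M^{-1}\sum_jL_jI(L_j\le H)$ has mean $1-o(1)$ and variance at most $H/M\to0$. Each of the $m$ blocks thus has vanishing total variation distance, which proves (a).

For $l\ne i$, condition also on the other blocks and change measure in block $l$. This gives

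$$\widetilde P_i(j_l\in\mathcal L,\ L_{j_l}\le H)\le Hd/M\to0,$$

which proves (b).

*Step 3: the parameter space.* Under $P_i^0$, the count $|\Pi|$ is Poisson with mean $(1-2\eta)s\ell_i$. Hence $|\mathcal M_0|\le|\Pi|+\eta s+1\le s$ with probability tending to one. The probability that some site has two points is $O(s^2/p)=o(1)$. The expected number of marks with $b|\xi|<\tau$ is

$$O(s\tau/b)=O\{(s^3\log p/n)^{1/2}\}=o(1).$$

Finally, $\tau\le b\le B/\sqrt s$ for large $n$, and $\|\boldsymbol\beta\|^2=\kappa'+o_p(1)$ because $s\tau^2\to0$. This proves (c). $\square$

### S3. Proofs of Theorems 1 and 2 and Proposition 1(ii)

Under $P_i^0$, the vector $\boldsymbol\beta$ is independent of the design, the errors, and the seed. For $\mathcal E=\mathcal E^*$ or $\mathcal E(\alpha)$, parts (a) and (c) of Lemma 1 therefore give

$$\inf_{\Theta_r}P_{\boldsymbol\beta}(\mathcal E)\le\frac1m\sum_{i=1}^mP_i(\mathcal E)+o(1).\tag{S6}$$

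Since $m$ is arbitrary, it suffices in each case to show that $\sum_iP_i(\mathcal E)\le1+o(1)$.

Let $Q_i$ be the conditional law of $\mathbf Y$ given $\mathcal F$ under $P_i$. On $\mathcal G$, Proposition 2 applies with $c_0=3(1+\kappa)$ and

$$\delta=(34c_0+64)m\rho=O(\log p/\sqrt s).$$

Indeed, $\|\mathbf z_{i'}-\mathbf z_i\|_\infty\le\rho\le\ell_{i'}-\ell_i$ for $i<i'$. By (S2), on $\mathcal G$,

$$Q_{i'}(\mathcal C)\le Q_i(\mathcal C)^{1-\delta}\le Q_i(\mathcal C)+\delta\qquad\text{for }i\le i'\text{ and convex }\mathcal C.\tag{S7}$$

*Proof of Theorem 1.* On $\mathcal E^*$, the set $\mathcal L=\{j\notin\mathcal M_0:T_j\ge\min_{k\in\mathcal M_0}T_k\}$ has fewer than $d$ elements. Take $\mathcal L$ to be empty off $\mathcal E^*$. Under $P_i$, the index $j_i$ is active and the other $j_l$ are inactive. Lemma 1(b) thus gives

$$P_i(\mathcal E^*)\le P_i(\mathbf Y\in\mathcal R_i)+o(1),\qquad\mathcal R_i=\left\{\mathbf y:T_{j_i}(\mathbf y)>\max_{l\ne i}T_{j_l}(\mathbf y)\right\}.\tag{S8}$$

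Given $\mathcal F$, list the $2mK$ affine pieces of $T_{j_1},\ldots,T_{j_m}$. Let $\mathcal C_a$ be the set on which piece $a$ is the first in the list to attain the overall maximum. These sets are convex and partition $\mathbb R^n$. Moreover, $\mathcal R_i$ is covered by the cells of the pieces of $T_{j_i}$. By (S7) and concavity, on $\mathcal G$,

$$\sum_iQ_i(\mathcal R_i)\le\sum_aQ_1(\mathcal C_a)^{1-\delta}\le(2mK)^\delta=1+o(1).$$

Taking expectations over $\mathcal F$ completes the proof. $\square$

*Proof of Theorem 2.* Given $\mathcal F$, the sets $\mathcal D_0=\mathbb R^n$ and $\mathcal D_i=\{\mathbf y:\max_{l\le i}T_{j_l}(\mathbf y)\le\alpha\}$ are convex and decreasing. Apply Lemma 1(b) with $\mathcal L=\widehat{\mathcal M}_\alpha\setminus\mathcal M_0$ on $\mathcal E(\alpha)$, and $\mathcal L$ empty otherwise. This gives

$$P_i\{\mathcal E(\alpha)\}\le P_i(\mathbf Y\in\mathcal D_{i-1}\setminus\mathcal D_i)+o(1).$$

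By (S7), on $\mathcal G$,

$$\sum_{i=1}^m\{Q_i(\mathcal D_{i-1})-Q_i(\mathcal D_i)\}\le1+\sum_{i=1}^{m-1}\{Q_{i+1}(\mathcal D_i)-Q_i(\mathcal D_i)\}\le1+m\delta.$$

Since $\delta\to0$, taking expectations completes the proof. $\square$

*Proof of Proposition 1(ii).* Since $r<1$, we may take $\eta=1/2$. Then $\omega=0$, and on $\mathcal G$ every $Q_i$ equals $\mathrm N(\mathbf y_0,\mathbf I_n)$. The bound (S8) holds for arbitrary statistics, and the sets $\mathcal R_i$ are disjoint. Hence $\sum_iP_i(\mathcal E^*)\le1+o(1)$. $\square$

### S4. Proofs of Proposition 1(i) and Theorem 3

All probability statements in this section are uniform over $\Theta_r$. Put $w_j=\mathbf x_j^{\rm T}\mathbf Y/n$, $\Gamma_{jk}=\mathbf x_j^{\rm T}\mathbf x_k/n$, and $\lambda=C_1\sqrt{\log p/n}$.

The inner product of $\mathbf x_j$ with an independent vector is conditionally normal, and

$$w_j=\Gamma_{jj}\beta_j+\mathbf x_j^{\rm T}(\mathbf Y-\beta_j\mathbf x_j)/n.\tag{S9}$$

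Take $C_1=C_1(\kappa)$ large. For any nonrandom $\mathbf u\in\mathbb R^p$, normal and chi-squared tail bounds and a union bound show that, with probability tending to one,

$$\max_{j,k}|\Gamma_{jk}-I(j=k)|\le\lambda,\qquad\max_j|w_j-\beta_j|\le\lambda,\qquad\max_j\Big|\sum_{k\ne j}\Gamma_{jk}u_k\Big|\le\lambda\|\mathbf u\|.\tag{S10}$$

**Lemma 2.** *Suppose that $\max_j\big|T_j-|\beta_j+\sigma_jZ_j/\sqrt n|\big|=o_p(\Delta/\sqrt n)$, where each $Z_j$ is marginally $\mathrm N(0,1)$, $\sigma_j\ge0$, and $\max_j\sigma_j\le\sigma_0+o_p(1)$ for a constant $\sigma_0<r$. Then $P_{\boldsymbol\beta}\{\mathcal E(\alpha_0)\}\to1$, where*

$$\sqrt n\,\alpha_0=\sigma_0\sqrt{2\log(p/d)}+(r-\sigma_0)\Delta/2.$$

*Proof.* As $x\to\infty$, $P(|Z_j|>\sqrt{2\log x})=o(1/x)$. By Markov's inequality, with probability tending to one, fewer than $d$ indices have $|Z_j|>\sqrt{2\log(p/d)}$, and no active index has $|Z_j|>\sqrt{2\log s}$. The remaining inactive indices satisfy $\sqrt nT_j\le\sigma_0\sqrt{2\log(p/d)}+o_p(\Delta)$. The active indices satisfy $\sqrt nT_j\ge\sigma_0\sqrt{2\log(p/d)}+(r-\sigma_0)\Delta-o_p(\Delta)$. $\square$

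*Proof of Proposition 1(i).* For the stated prior,

$$\|\theta\widehat{\boldsymbol\beta}^{\rm PMS}/n-\mathbf w\|\le\|\mathbf X\|^3\|\mathbf Y\|/(n\theta)=o_p(n^{-1/2}).$$

Also, $\max_j|(\Gamma_{jj}-1)\beta_j|=o_p(n^{-1/2})$. By (S9), Lemma 2 applies to $T_j=\theta|\hat\beta_j^{\rm PMS}|/n$, with $\sigma_j=\|\mathbf Y-\beta_j\mathbf x_j\|/\sqrt n$ and $\sigma_0=\sqrt{1+\kappa}$. $\square$

*Proof of Theorem 3.* Put

$$\vartheta=\frac1B\sqrt{\frac s{\log p}},\qquad q=\frac{\log^2p}{\sqrt s},\qquad\gamma=\frac{q\vartheta}{2\lambda}=\frac{\sqrt n\log p}{2BC_1},\qquad L=\lceil5qs\rceil.$$

We define the ensemble for designs that satisfy the first bound in (S10) and keep rank $n$ after any one column is deleted. The other designs have vanishing probability, and for them the priors are arbitrary.

*Step 1: a corrected statistic.* We follow the bias-correction idea of Zhang and Zhang (2014) and Ndaoud and Tsybakov (2020), with a nonlinearity chosen for Step 2. Define

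$$\tilde\beta_k=\mathrm{sgn}(w_k)(|w_k|-\lambda)_+,\qquad\chi(x)=\mathrm{sgn}(x)\frac{e^{\vartheta|x|}-1}\vartheta,\qquad D_j=w_j-\sum_{k\ne j}\Gamma_{jk}\chi(\tilde\beta_k).$$

For $|x|\le B/\sqrt s$, we have $\vartheta|x|\le(\log p)^{-1/2}$. On this interval, for large $n$, the function $\chi$ is 2-Lipschitz and $|\chi(x)-x|\le|x|/\sqrt{\log p}$.

Work on the event (S10) with $u_k=\beta_k-\chi(\beta_k)$. There, $|\tilde\beta_k|\le|\beta_k|$ and $|\tilde\beta_k-\beta_k|\le2\lambda$. We have

$$D_j-\beta_j-\frac{\mathbf x_j^{\rm T}\boldsymbol\epsilon}n=(\Gamma_{jj}-1)\beta_j+\sum_{k\ne j}\Gamma_{jk}u_k+\sum_{k\ne j}\Gamma_{jk}\{\chi(\beta_k)-\chi(\tilde\beta_k)\}.$$

By Conditions A2 and A3,

$$\max_j\Big|D_j-\beta_j-\frac{\mathbf x_j^{\rm T}\boldsymbol\epsilon}n\Big|\le\frac{\lambda B}{\sqrt s}+\lambda\sqrt{\frac\kappa{\log p}}+4s\lambda^2=O(n^{-1/2}).\tag{S11}$$

*Step 2: adding a common term.* Extend the notation by $\mathbf x_{p+k}=-\mathbf x_k$ and $\Gamma_{j,p+k}=-\Gamma_{jk}$. For $a\le2p$, let $f_a(\mathbf y)=\vartheta(\mathbf x_a^{\rm T}\mathbf y/n-\lambda)$. Define the weights

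$$q_a^{j\pm}=q\left\{1\mp\frac{\Gamma_{ja}}{2\lambda}I(a\notin\{j,p+j\})\right\}\in[q/2,\,3q/2],$$

and the functions

$$\Psi_0(\mathbf y)=q\sum_a\{e^{f_a(\mathbf y)_+}-1\},\qquad\Psi_{j\pm}(\mathbf y)=\sum_aq_a^{j\pm}\{e^{f_a(\mathbf y)_+}-1\}.$$

Since $e^{f_k(\mathbf Y)_+}-e^{f_{p+k}(\mathbf Y)_+}=\vartheta\chi(\tilde\beta_k)$, we have the identity

$$\pm\gamma w_j+\Psi_{j\pm}(\mathbf Y)=\Psi_0(\mathbf Y)\pm\gamma D_j.\tag{S12}$$

*Step 3: replacing the sum by a maximum.* We use the Gumbel-max identity; see, for example, Hazan and Jaakkola (2012). Let $G_\nu$ be independent standard Gumbel variables on a countable index set, and suppose that $\sum_\nu e^{c_\nu}<\infty$. Then $\max_\nu(c_\nu+G_\nu)-\log\sum_\nu e^{c_\nu}$ is standard Gumbel, and the maximizer equals $\nu$ with probability proportional to $e^{c_\nu}$. This holds because the variables $e^{-c_\nu-G_\nu}$ are independent exponentials with rates $e^{c_\nu}$.

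Let the seed supply such variables for $\boldsymbol\nu\in\{0,1,\ldots\}^{2p}$. Fix $j$ and a sign, and let $\pi(\boldsymbol\nu)$ be the joint mass function of independent Poisson variables with means $q_a^{j\pm}$. Put

$$M_{j\pm}(\mathbf y)=\sup_{\boldsymbol\nu}\Big\{\sum_a\nu_af_a(\mathbf y)_++\log\pi(\boldsymbol\nu)+G_{\boldsymbol\nu}\Big\}.$$

Given $(\mathbf X,\mathbf Y)$, the Poisson moment generating function shows that $M_{j\pm}(\mathbf Y)-\Psi_{j\pm}(\mathbf Y)$ is standard Gumbel. The maximizer $\boldsymbol\nu^*$ has independent Poisson entries with means $q_a^{j\pm}e^{f_a(\mathbf Y)_+}$.

Now define

$$c(\boldsymbol\nu)=\sup_{\boldsymbol\nu'\ge\boldsymbol\nu}\{\log\pi(\boldsymbol\nu')+G_{\boldsymbol\nu'}\},\qquad\widetilde M_{j\pm}(\mathbf y)=\max_{\sum_a\nu_a\le L}\Big\{\sum_a\nu_af_a(\mathbf y)+c(\boldsymbol\nu)\Big\},$$

where $\boldsymbol\nu'\ge\boldsymbol\nu$ is meant coordinatewise. The intercepts $c(\boldsymbol\nu)$ are almost surely finite and do not depend on $\mathbf y$. Thus $\widetilde M_{j\pm}$ is a maximum of at most $(2p+1)^L$ affine functions.

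For $\boldsymbol\nu'\ge\boldsymbol\nu$, we have $\sum_a\nu_af_a\le\sum_a\nu_a'(f_a)_+$, so $\widetilde M_{j\pm}\le M_{j\pm}$. Equality holds at $\mathbf Y$ whenever the vector with entries $\nu_a^*I\{f_a(\mathbf Y)>0\}$ has sum at most $L$, because that vector is then admissible.

On (S10), at most $s$ of the $f_a(\mathbf Y)$ are positive, and none exceeds $(\log p)^{-1/2}$. The sum in question is therefore Poisson with mean at most $2qs$ for large $n$. It exceeds $L$ with probability at most $\exp\{2qs(e-1)-5qs\}\le e^{-qs}=o(1/p)$. In addition, all $2p$ Gumbel errors are at most $2\log p$ in absolute value with probability tending to one.

Define

$$\widetilde T_j(\mathbf y)=\max_\pm\{\pm\gamma\mathbf x_j^{\rm T}\mathbf y/n+\widetilde M_{j\pm}(\mathbf y)\}.$$

By (S12) and a union bound, with probability tending to one,

$$\max_j\big|\widetilde T_j(\mathbf Y)-\Psi_0(\mathbf Y)-\gamma|D_j|\big|\le2\log p.\tag{S13}$$

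The functions $\widetilde T_1,\ldots,\widetilde T_p$ have $K\le2p(2p+1)^L$ affine pieces in total. Hence $\log K\le6\sqrt s\log^3p$ for large $n$.

*Step 4: realizing the pieces as posterior means.* Consider a piece $\mathbf a^{\rm T}\mathbf y+c$ of $\widetilde T_j$. By the rank assumption, there is $\mathbf v\in\mathbb R^p$ with $v_j=1$ and $\mathbf X\mathbf v=\mathbf a$. For constants $\theta$ and $H$ common to all pieces, set

$$\boldsymbol\Lambda=\mathbf v\mathbf v^{\rm T}+\mathbf I_p-\mathbf e_j\mathbf e_j^{\rm T},\qquad\boldsymbol\mu=\frac{H+c}\theta\left(\mathbf I_p+\frac{\boldsymbol\Lambda\mathbf X^{\rm T}\mathbf X}\theta\right)\mathbf e_j.$$

The matrix $\boldsymbol\Lambda$ is positive definite, and $\boldsymbol\Lambda\mathbf e_j=\mathbf v$. By (2.1) and the Woodbury identity,

$$\theta\widehat{\boldsymbol\beta}^{\rm PMS}(\mathbf y)=(H+c)\mathbf e_j+\boldsymbol\Lambda\mathbf X^{\rm T}(\mathbf I_n+\mathbf X\boldsymbol\Lambda\mathbf X^{\rm T}/\theta)^{-1}\mathbf y.$$

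Choose $\theta$ so large that, for all $K$ pieces and all $\|\mathbf y\|\le n$, the last term is within one of $\boldsymbol\Lambda\mathbf X^{\rm T}\mathbf y$. Coordinate $j$ is then within one of $H+c+\mathbf a^{\rm T}\mathbf y$, and the other coordinates are bounded independently of $H$.

Next choose $H$ so large that, on this ball, each $j$th coordinate arising from a piece of $\widetilde T_j$ is positive and exceeds all those bounds. Both choices depend only on $\mathbf X$ and the seed. The resulting CPMS statistic satisfies

$$\max_j|\theta\hat\beta_j^{\rm CPMS}(\mathbf y)-H-\widetilde T_j(\mathbf y)|\le1\qquad\text{for }\|\mathbf y\|\le n.$$

Finally, $\|\mathbf Y\|\le n$ with probability tending to one, and $\log p/\gamma=O(n^{-1/2})$. By (S11) and (S13), the statistics

$$T_j=\{\theta\hat\beta_j^{\rm CPMS}-H-\Psi_0(\mathbf Y)\}/\gamma$$

equal $|\beta_j+\mathbf x_j^{\rm T}\boldsymbol\epsilon/n|+O_p(n^{-1/2})$ uniformly in $j$. Since $\Delta\to\infty$, Lemma 2 applies with $\sigma_j=\|\boldsymbol\epsilon\|/\sqrt n$ and $\sigma_0=1$. The theorem follows with $\hat\alpha=\{H+\Psi_0(\mathbf Y)+\gamma\alpha_0\}/\theta$. $\square$
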